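# A Critical Temperature for Memory in Compositional Gating

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that composes behaviors must weigh them while the situation changes. The softmax gradient flow of Rossi, Centorrino, Bullo and Russo computes such weights and, in any frozen context, converges to a unique optimum. We ask whether it still forgets its initial state when the context keeps changing, and find a universal critical temperature. At temperature $\varepsilon\ge2$, the flow forgets exponentially fast under every context stream, for any number of primitives and actions. At every $\varepsilon<2$, a periodic sequence of contexts makes a large enough gate emulate any prescribed dynamical system. With $n$ primitives, the transition lies at distance $n^{-2/3}$ below two, up to a logarithmic factor.

## I. Introduction

A gust hits a drone before it has finished weighing its controllers. A new reward reaches a person who has not yet settled on a strategy. A gate that runs continuously meets each situation with weights left over from earlier ones. Whether these traces fade decides whether two copies of the gate, given the same observations, come to agree.

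Rossi et al. [1] derive a gating dynamics from a variational objective and prove that it converges exponentially. A distinctive feature of their circuit is that the synapses are the primitives evaluated at the current state, so they change with the context. The convergence proof holds that context fixed.

Existing theory does not settle the question for changing contexts. The flow is a logit dynamics, and the classical convergence results for these concern a fixed game [2]. Forgetting under varying inputs, known as the echo state property [3], is usually obtained from contraction [4, 5]. Cianfanelli and Como [6] prove global exponential stability of logit dynamics above a game-dependent temperature. Wang [7] finds the sharp Euclidean criterion for affine payoffs: the temperature should exceed half the norm of the interaction matrix on the tangent space. Here that matrix is a Hessian whose norm is unbounded as actions become rare, so the criterion gives no temperature valid for all primitives. Conversely, switching among stable systems can cause instability [8], but this general fact does not say when it does so for the gate.

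We determine the smallest temperature that guarantees forgetting for all repertoires, the exponent of its finite-size correction, and what the gate can do below it.

## II. Results

Consider $n$ primitives and $d$ actions. A *context* is a pair $(\Pi,s)$. The columns of the positive $d\times n$ matrix $\Pi$ are the action distributions of the primitives, and $s\in\mathbb R^d$ encodes the generative model. The flow of [1] on the simplex $\Delta_n$ is

$$
\tau\dot w=-w+\sigma,\qquad \sigma=\operatorname{softmax}\bigl(-\varepsilon^{-1}\Pi^\top(\ln \Pi w+s)\bigr). \tag{1}
$$

A *stream* is a piecewise continuous map $t\mapsto(\Pi(t),s(t))$ into a compact set of contexts. The gate *forgets* under a stream if any two solutions satisfy $w(t)-w'(t)\to0$. Let $\varepsilon_n$ be the supremum of the temperatures at which forgetting fails for some stream with $n$ primitives, or zero if there are none.

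### A. The Critical Temperature Is Two

There is an absolute constant $C$ such that, for all $n\ge3$,

$$
\frac{1}{50\,n^{2/3}}\;\le\;2-\varepsilon_n\;\le\;\frac{C\ln^2 n}{n^{2/3}} \tag{2}
$$

(Theorems 1 and 2). The forgetting guarantee allows any number of actions, arbitrarily rare actions and any switching speed. The counterexamples use three actions and cycle periodically through finitely many contexts.

### B. Below Two, the Gate Can Run Any Dynamics

Fix $\varepsilon<2$ and a continuous vector field $f$ on a ball. There is a periodic stream under which the log-ratios between certain groups of weights follow $f$, on a slow time scale and to any prescribed accuracy (Theorem 3). In particular, the gate can hold any finite number of distinct memories forever, although each context alone has a single globally attracting equilibrium.

### C. Small Repertoires

For few primitives we obtain (Proposition 1)

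$$
\varepsilon_2=0,\qquad \varepsilon_3\ge3-2\sqrt2\approx0.17,\qquad \varepsilon_n\le\frac{\sqrt n-1}{2}. \tag{3}
$$

These bounds decide the worst case at the parameter values of all three experiments in [1]. The control setting ($n=2$) and the flocking setting ($n=3$, $\varepsilon=0.5$) forget under every stream. At the bandit values ($n=3$, $d=2$, $\varepsilon=0.01$), two suitably chosen alternating contexts prevent forgetting.

## III. Discussion

The temperature sets how selective the gate is, and it also decides whether the gate can keep a permanent record of its past. The counterexamples do not contradict [1], where the optimal weights are computed at each step. They describe a gate that runs without resets while contexts change faster than $\tau$.

The streams considered here are external inputs, and the analysis concerns Eq. (1) rather than its multi-time-scale circuit. In Theorem 3, the groups that carry the emulated state have small total weight. The logarithmic gap in Eq. (2) and the exact value of $\varepsilon_3$ remain open.

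## IV. Materials and Methods

### A. Why the Threshold Is Two

Let $\xi$ be a relative perturbation of the weights. Each $\xi_\alpha$ relaxes toward $\varepsilon^{-1}$ times the difference of two averages of $\xi$. One average comes from the primitives that share actions with $\alpha$, and the other from the softmax normalizer. The feedback gain is therefore at most $2/\varepsilon$.

To approach this gain, a context activates two light primitives. One shares its action with a negatively perturbed group. The other, which we call the *reference*, shares its action with a positively perturbed group and dominates the normalizer.

### B. Why the Exponent Is Two Thirds

We measure perturbations in a weighted $\ell_p$ norm, in the manner of differential Lyapunov theory [9]. The relaxation rates sum to $n$ on time average. A primitive dilutes the group it joins, which saves a factor $p^{-1}$ in the growth estimate. Centering by the normalizer saves a further factor $p^{-1/2}$. Forgetting follows once $np^{-3/2}$ is small and $(2/\varepsilon)^p\le2$.

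# Supplemental Material

## 1. Background

We set $\tau=1$ and write $w(I)=\sum_{\alpha\in I}w_\alpha$, $x_+=\max(x,0)$ and $\Sigma(\sigma)=\operatorname{diag}(\sigma)-\sigma\sigma^\top$. A *stochastic* $d\times n$ matrix has probability vectors as columns.

Put $a=\Pi w$. A variation $\delta$ of a solution, with $\mathbf 1^\top\delta=0$, obeys

$$
\dot\delta=-\delta-\varepsilon^{-1}\Sigma(\sigma)g,\qquad g=\Pi^\top\operatorname{diag}(a)^{-1}\Pi\delta. \tag{S1}
$$

Let $\xi_\alpha=\delta_\alpha/w_\alpha$ and $R_{i\beta}=\Pi_{i\beta}w_\beta/a_i$. The rows of $R$ sum to one, and $g=P\xi$ with $P=\Pi^\top R$. By Jensen's inequality, the self-adjoint operator $P$ on $\ell_2(w)$ satisfies $0\preceq P\preceq I$. With $u_\alpha=\sigma_\alpha/w_\alpha$ and $\bar g=\sigma^\top g$, Eqs. (1) and (S1) give

$$
\tfrac{d}{dt}\ln w_\alpha=u_\alpha-1,\qquad \dot\xi_\alpha=u_\alpha(z_\alpha-\xi_\alpha),\qquad z_\alpha=\frac{\bar g-g_\alpha}{\varepsilon}. \tag{S2}
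$$

For a given stream, $\sigma$ is bounded away from zero. Hence so is $w(t)$ for $t\ge1$, uniformly over solutions. Thus $U=\sum_\alpha u_\alpha$ satisfies

$$
\int_1^tU\le nt+O(1). \tag{S3}
$$

Define $N=\sum_\alpha w_\alpha|\xi_\alpha|^p$. Then $\|\delta\|_1\le N^{1/p}$ and $N(1)^{1/p}=O(\|\delta(0)\|_1)$. Integrating over a segment of initial conditions, a uniform bound $N(t)\le Ce^{-\gamma t}N(1)$ for $t\ge1$ therefore implies

$$
\|w(t)-w'(t)\|_1\le C'e^{-\gamma t/p}\|w(0)-w'(0)\|_1. \tag{S4}
$$

We use two standard results.

* **Perron–Frobenius.** If $A$ is a nonnegative matrix and $Av\ge\lambda v$ for a positive vector $v$, then $A$ has a real eigenvalue at least $\lambda$.
* **Center-stable manifold theorem** [10, Theorem III.7]. Suppose the derivative of a smooth local diffeomorphism at a fixed point has an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a small enough neighborhood of the fixed point lie in a $C^1$ submanifold of positive codimension.

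## 2. Forgetting and Memory

### 2.1 Forgetting

The first lemma quantifies dilution.

**Lemma 1.** *Let $p\ge2$ and $N=1$. Set $x_\alpha=w_\alpha^{1/p}|\xi_\alpha|$ and $\psi_\alpha=1/(1+p(1-x_\alpha))$. Then:*

1. *$w_\alpha|g_\alpha|^p\le\min(1,2\psi_\alpha)$;*
2. *if $\xi_\alpha g_\alpha\le0$, then $w_\alpha|g_\alpha|^p\le1/p$.*

The second is a variant of the centered-moment inequalities of Móri [11] and Pinelis [12], from which the factor $p^{-1/2}$ is known.

**Lemma 2.** *Let $p\ge2$, $\bar g\ge0$ and $\mathcal S\subseteq\{\alpha:g_\alpha<0\}$. Put $A=\sum_{\mathcal S}\sigma_\alpha|g_\alpha|^p$ and $B=\sum_\alpha\sigma_\alpha(g_\alpha)_+^p$. Then*

$$
\sum_{\alpha\in\mathcal S\ \text{or}\ g_\alpha\ge0}\sigma_\alpha\Bigl|\frac{\bar g-g_\alpha}{2}\Bigr|^p\le\frac{2(A+B)}{\sqrt p}.
$$

**Theorem 1 (Forgetting).** *If $\varepsilon\ge2-\frac1{50}n^{-2/3}$, then for every stream there is a constant $C$ such that all pairs of solutions satisfy*

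$$
\|w(t)-w'(t)\|_1\le C\,e^{-t/(100n^{2/3})}\,\|w(0)-w'(0)\|_1 .
$$

### 2.2 Failure of Forgetting

The next lemma adapts the classical fast-switching argument [8] to the gate.

**Lemma 3.** *Take finitely many stochastic matrices $\Pi_c$ without zero rows, vectors $b_c\in\mathbb R^d$, and numbers $\lambda_c>0$ summing to one. Define*

$$
\sigma^c=\operatorname{softmax}(\Pi_c^\top b_c),\qquad \bar w=\sum_c\lambda_c\sigma^c,\qquad
M=-\sum_c\lambda_c\,\Sigma(\sigma^c)\,\Pi_c^\top\operatorname{diag}(\Pi_c\bar w)^{-1}\Pi_c .
$$

*Suppose that $M$ has an eigenvalue with real part greater than $\varepsilon$. Then some periodic, piecewise constant stream, with one context for each $c$, has a periodic solution that attracts only a null set of initial conditions. In particular, forgetting fails.*

**Theorem 2 (Sharpness).** *There is an absolute constant $C$ such that, if $n\ge3$ and $0<\varepsilon<2-Cn^{-2/3}\ln^2n$, forgetting fails for a periodic, piecewise constant stream with $n$ primitives and three actions.*

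**Proposition 1 (Small repertoires).** *The gate forgets exponentially fast under every stream if $n=2$, or if $\varepsilon>(\sqrt n-1)/2$. If $n=3$, $d=2$ and $\varepsilon<3-2\sqrt2$, forgetting fails for a stream that alternates between two contexts.*

### 2.3 Emulation

Results realizing arbitrary dynamics are known for competitive systems [13] and for recurrent networks with unconstrained synapses [14]. Here the system is, at every instant, the convergent flow of a strictly convex energy.

**Theorem 3 (Emulation).** *Let $0<\varepsilon<2$ and $\eta>0$. Let $f:\mathcal K\to\mathbb R^m$ be continuous on a closed ball $\mathcal K\subset\mathbb R^m$. There exist $n$, $d$, a periodic piecewise constant stream, disjoint sets of primitives $I_1^\pm,\dots,I_m^\pm$, and $\mu>0$ with the following property. Put*

$$
q_j=\tfrac12\ln\bigl(w(I_j^+)/w(I_j^-)\bigr).
$$

*For each $q^0\in\mathcal K$, some solution has $q(0)=q^0$ and satisfies*

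$$
\Bigl\|q(t)-q(t')-\mu\int_{t'}^tf(q)\Bigr\|_\infty\le\eta\bigl(1+\mu(t-t')\bigr) \tag{S5}
$$

*whenever $0\le t'\le t$ and $q([0,t])\subseteq\mathcal K$.*

**Corollary 1 (Permanent memories).** *For every $\varepsilon\in(0,2)$ and every integer $J$, some periodic stream has $J$ solutions whose mutual distances stay bounded away from zero.*

## 3. Proving the Statements

### Proof of Lemma 1

First let $\xi\ge0$ and $N\le1$. Set $\zeta=R\xi$ and $y^p=w_\alpha\sum_i\Pi_{i\alpha}\zeta_i^p$. By Jensen's inequality and $\Pi_{i\alpha}w_\alpha\le a_i$,

$$
w_\alpha g_\alpha^p\le y^p\le\sum_ia_i\zeta_i^p\le1 .
$$

Convexity gives $\xi_\beta^p\ge p\zeta_i^{p-1}(\xi_\beta-\zeta_i)$. Summing over $\beta\ne\alpha$ with weights $R_{i\beta}$ yields

$$
\sum_\beta R_{i\beta}\xi_\beta^p\ge pR_{i\alpha}\zeta_i^{p-1}(\zeta_i-\xi_\alpha).
$$

Multiply by $a_i$, sum over $i$ and apply Hölder's inequality to obtain

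$$
1\ge p\,y^{p-1}(y-x_\alpha). \tag{S6}
$$

Also $y^p(1+p(1-y))\le(y(2-y))^p\le1$. Hence

$$
y^p/\psi_\alpha=y^p(1+p(1-y))+py^p(y-x_\alpha)\le2 .
$$

For general $\xi$, item 1 follows by applying these bounds to $|\xi|$. For item 2, we may assume $g_\alpha>0\ge\xi_\alpha$. Then $g_\alpha\le(P\xi_+)_\alpha$, and Eq. (S6) applied to $\xi_+$ reads $py^p\le1$. ∎

### Proof of Lemma 2

Let $\theta=\sigma(\mathcal S)$. Hölder's inequality gives $\bar g^p\le(1-\theta)^{p-1}B$, so $\theta\bar g^p\le B/p$. By the Minkowski and Hölder inequalities,

$$
\sum_{\mathcal S}\sigma_\alpha|\bar g-g_\alpha|^p\le\bigl(A^{1/p}+(B/p)^{1/p}\bigr)^p\le\bigl(1+p^{-1/(p-1)}\bigr)^{p-1}(A+B).
$$

The last prefactor equals $2^{p-1}p^{-1/2}\cosh^{p-1}\bigl(\frac{\ln p}{2(p-1)}\bigr)$. This is at most $2^pp^{-1/2}$, because $\cosh t\le e^{t^2/2}$ and $\ln^2p\le p-1$.

Where $g_\alpha\ge0$, we have $|\bar g-g_\alpha|^p\le\bar g^p+g_\alpha^p$. These indices contribute at most $2B\le2^pp^{-1/2}B$. Add the two bounds and divide by $2^p$. ∎

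### Proof of Theorem 1

Set $p=50n^{2/3}$ and $\omega=128p^{-3/2}$, so that $\omega n\le1$. Since $\varepsilon\ge2-1/p$, Bernoulli's inequality gives $(2/\varepsilon)^p\le2$. Along a nonzero variation, for $t\ge1$, define

$$
x_\alpha=\Bigl(\frac{w_\alpha}{N}\Bigr)^{1/p}|\xi_\alpha|,\qquad
\hat z_\alpha=\Bigl(\frac{w_\alpha}{N}\Bigr)^{1/p}\operatorname{sgn}(\xi_\alpha)z_\alpha,\qquad
\phi_\alpha=p\hat z_\alpha-(p-1)x_\alpha ,
$$

with $\operatorname{sgn}0=0$, and let $\psi_\alpha=1/(1+p(1-x_\alpha))$. We use the function

$$
\mathcal L=\ln N+\omega\sum_\alpha\ln\psi_\alpha ,
$$

which differs from $\ln N$ by at most $\ln(1+p)$.

*Step 1: differentiation.* Put $Q=\sum_\alpha u_\alpha x_\alpha^{p-1}\phi_\alpha$. By Eq. (S2), almost everywhere, $\dot N/N=Q-1$ and $p\dot x_\alpha=u_\alpha\phi_\alpha-x_\alpha Q$. Therefore

$$
\dot{\mathcal L}=-1+\Bigl(1-\omega\sum_\alpha\psi_\alpha x_\alpha\Bigr)Q+\omega\sum_\alpha u_\alpha\psi_\alpha\phi_\alpha .
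$$

Define

$$
Z=\sum_\alpha u_\alpha(\hat z_\alpha)_+^p,\qquad Y=\sum_{\hat z_\alpha\le1/2}u_\alpha\psi_\alpha .
$$

Young's inequality gives $Q\le Z$, and the coefficient of $Q$ lies in $[0,1]$. Next write

$$
\phi_\alpha=[p\hat z_\alpha-(p-1)]+(p-1)(1-x_\alpha).
$$

The bracket is at most $(\hat z_\alpha)_+^p$, and at most $-p/4$ when $\hat z_\alpha\le1/2$. The second term is at most $1/\psi_\alpha$. Since $\psi_\alpha\le1$ and $\omega\le1$,

$$
\dot{\mathcal L}\le-1+2Z+\omega U-\tfrac{\omega p}{4}Y. \tag{S7}
$$

*Step 2: bounding $Z$.* Fix a time. The quantities $x$ and $\hat z$ are unchanged when $\xi$ is multiplied by a nonzero scalar, so assume $N=1$ and $\bar g\ge0$. Then $Z=\sum_{\xi_\alpha z_\alpha>0}\sigma_\alpha|z_\alpha|^p$. An index with $g_\alpha<0$ has $z_\alpha>0$, so it contributes only if it lies in $\mathcal S=\{\alpha:g_\alpha<0<\xi_\alpha\}$. Lemma 2 gives

$$
Z\le4p^{-1/2}(A+B).
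$$

Split the nonzero terms $\sigma_\alpha|g_\alpha|^p=u_\alpha w_\alpha|g_\alpha|^p$ of $A+B$ into three classes.

* Terms with $\xi_\alpha g_\alpha\le0$, which include all of $\mathcal S$, total at most $U/p$ by Lemma 1.
* Terms with $\xi_\alpha,g_\alpha>0$ and $\hat z_\alpha\le1/2$ total at most $2Y$ by Lemma 1.
* Terms with $\xi_\alpha,g_\alpha>0$ and $\hat z_\alpha>1/2$ satisfy $g_\alpha\le w_\alpha^{-1/p}<2z_\alpha\le2(\bar g-g_\alpha)$. Thus $g_\alpha\le2\bar g/3$, and they total at most $(2/3)^p\bar g^p\le B/2$.

It follows that $A+B\le2U/p+4Y$, and so $Z\le8p^{-3/2}U+16p^{-1/2}Y$.

*Step 3: conclusion.* Substituting into Eq. (S7), the terms in $Y$ cancel:

$$
\dot{\mathcal L}\le-1+144p^{-3/2}U\le-1+\frac{U}{2n}.
$$

By Eq. (S3), $N(t)\le Ce^{-t/2}N(1)$. Equation (S4) completes the proof. ∎

### Proof of Lemma 3

Let $a_c=\Pi_c\bar w>0$. For small $\nu>0$, replace $\Pi_c$ by $(1-\nu)\Pi_c+\nu a_c\mathbf 1^\top$ and $b_c$ by $b_c/(1-\nu)$. The matrices become positive, while $\sigma^c$, $\bar w$ and $a_c$ are unchanged. On the tangent space $\mathbf 1^\perp$, which contains its range, $M$ is multiplied by $(1-\nu)^2$. We may therefore assume that each $\Pi_c$ is positive and that $\varepsilon$ is not an eigenvalue of $M$.

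Set $s_c=-\ln a_c-\varepsilon b_c$. In context $(\Pi_c,s_c)$, the softmax at $\bar w$ equals $\sigma^c$. Cycle through these contexts, holding context $c$ for time $\lambda_cT$. The period map has the form $\Phi_T(w)=w+TH(w,T)$ with $H$ smooth, and

$$
H(\bar w,0)=0,\qquad D_wH(\bar w,0)=M/\varepsilon-I .
$$

For small $T$, the implicit function theorem gives a fixed point $w_T$, with $w_T\to\bar w$ as $T\to0$. The matrix $D_wH(w_T,T)$ has an eigenvalue with positive real part, so $D\Phi_T(w_T)$ has one of modulus greater than one.

Every orbit converging to $w_T$ eventually lies in the local center-stable manifold. That manifold is a null set, and so are its preimages under the iterates of the local diffeomorphism $\Phi_T$. ∎

### Proof of Theorem 2

For an integer $L\ge2$, set

$$
k=8^L,\qquad\theta=4^{-L},\qquad K=2(L+1)^3,\qquad n_L=3k(K+1).
$$

Let $n\ge n_L$. For each level $j=0,\dots,K$, form three groups $I_j^+,I_j^-,I_j^0$ of $k$ primitives, all disjoint. Write $j'=\max(j-L-1,0)$.

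*Step 1: the contexts.* Index them by $c=(j,\pm,l)$ with $1\le l\le k$. Let $\lambda_c=c_02^j$, where $c_0$ normalizes the sum. The *active* primitives are the $l$-th member $\alpha$ of $I_j^\pm$ and the $l$-th member $\beta$ of $I_j^0$, which is the reference. Assign actions deterministically:

* action 1 is played by $\alpha$ and by $I_{j'}^\mp$;
* action 2 is played by $\beta$ and, if $j+L\le K$, by $I_{j+L}^\pm$;
* action 3 is played by all other primitives.

Take $\sigma^c=\theta e_\alpha+(1-\theta)e_\beta$.

These data are a limit of data allowed in Lemma 3. Indeed, let each inactive primitive switch to action 3 with probability $\nu$, take $b_c=(\ln\theta,\ln(1-\theta),-\nu^{-2})$, and let $\nu\to0$. Since $\Pi_c\bar w>0$ in the limit, $M$ converges. It suffices to study the limiting $M$.

*Step 2: reduction to levels.* The vector $\bar w$ equals $c_0\theta2^j$ on $I_j^\pm$ and $2c_0(1-\theta)2^j$ on $I_j^0$. In particular, $\bar w(I_j^\pm)=c_02^{j+L}$.

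Consider perturbations with $\xi=\pm v_j$ on $I_j^\pm$ and $\delta=0$ elsewhere, and set $v_j=0$ for $j>K$. For deterministic primitives, each entry of $g$ is the $\bar w$-average of $\xi$ over the primitives playing the same action. In context $(j,+,l)$, this gives

$$
g_\alpha=r_jv_j-(1-r_j)v_{j'},\qquad g_\beta=(1-\tilde r_j)v_{j+L},
$$

where

$$
0\le r_j\le\frac{\theta2^j}{2^{j'+L}}\le2\theta,\qquad 0\le\tilde r_j\le\frac{2\cdot2^j}{2^{j+2L}}=2\theta .
$$

If $j+L>K$, then $g_\beta=0$ and we take $\tilde r_j=0$. Context $(j,-,l)$ gives the opposite values.

Now $-\Sigma(\sigma^c)g=\theta(1-\theta)(g_\beta-g_\alpha)(e_\alpha-e_\beta)$. The two contributions to each reference cancel. Hence $M$ preserves this space of perturbations and acts on it by

$$
(\mathcal Mv)_j=(1-\theta)\bigl[(1-\tilde r_j)v_{j+L}+(1-r_j)v_{j'}-r_jv_j\bigr].
$$

*Step 3: a test vector.* Put $\gamma=(L+1)^{-2}$ and $v_j=1-e^{\gamma(j-K-1)}\in(0,1)$ for $0\le j\le K$. We have

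$$
e^{\gamma L}+e^{-\gamma(L+1)}=2e^{-\gamma/2}\cosh\bigl(\gamma(L+\tfrac12)\bigr)\le2 .
$$

Thus $v_{j+L}+v_{j'}\ge2v_j$ for $j>L$. This includes the case $j+L>K$, where the formula for $v_{j+L}$ would be nonpositive. For $j\le L$, both $v_{j+L}$ and $v_{j'}$ are at least

$$
1-e^{\gamma(2L-K-1)}\ge1-e^{-2L}\ge1-\theta .
$$

In all cases,

$$
(\mathcal Mv)_j\ge(1-\theta)\bigl[2(1-2\theta)(1-\theta)-2\theta\bigr]v_j\ge(2-10\theta)v_j .
$$

Since $\mathcal M+I$ is nonnegative, $\mathcal M$ has a real eigenvalue at least $2-10\cdot4^{-L}$. By Lemma 3, forgetting fails at every lower temperature.

Finally, take the largest $L$ with $n_L\le n$. Then $L\le\ln n$ and $n<n_{L+1}=O(8^LL^3)$, so $4^{-L}=O(n^{-2/3}\ln^2n)$. For $n<n_2$, the statement is vacuous once $C$ is large. ∎

### Proof of Proposition 1

*Two primitives.* Let $e=(1,-1)^\top$. Then $\Sigma(\sigma)=\sigma_1\sigma_2ee^\top$ and $\delta$ is a multiple of $e$. Equation (S1) becomes $\dot\delta=-(1+h(t))\delta$ with $h\ge0$, which gives exponential forgetting.

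*General $n$.* Take $p=2$ and let $C(v,v')=v^\top\Sigma(\sigma)v'$. The trace of this positive semidefinite form on $\ell_2(w)$ is $U-\sum_\alpha\sigma_\alpha^2/w_\alpha\le U-1$. Hence $C(v,v)\le(U-1)\sum_\alpha w_\alpha v_\alpha^2$.

Put $y=C(\xi,\xi)^{1/2}$. Since $2P-I$ has norm at most one on $\ell_2(w)$,

$$
2C(\xi,g)=y^2+C(\xi,2g-\xi)\ge y^2-y\sqrt{(U-1)N}.
$$

By Eq. (S2), $\dot N=-N-\sum_\alpha\sigma_\alpha\xi_\alpha^2-2\varepsilon^{-1}C(\xi,g)$. Therefore

$$
\dot N\le-N-(1+\varepsilon^{-1})y^2+\varepsilon^{-1}y\sqrt{(U-1)N}\le\Bigl(-1+\frac{U-1}{4\varepsilon(1+\varepsilon)}\Bigr)N .
$$

By Eqs. (S3) and (S4), forgetting is exponential if $4\varepsilon(1+\varepsilon)>n-1$. This is the stated condition.

*The example.* Let $x,\rho\in(0,1)$. Let $\Pi_1$ and $\Pi_2$ be the $2\times3$ stochastic matrices with first rows $v^\top=(x,0,1)$ and $(1,0,x)$. Take $b_1=b_2=(\ln\rho,0)$ and $\lambda_1=\lambda_2=1/2$. Then $\sigma^1\propto(\rho^x,1,\rho)$.

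The matrix $M$ commutes with exchanging primitives 1 and 3, so $e=(1,0,-1)^\top$ is an eigenvector. With $a=v^\top\bar w$, its eigenvalue is

$$
\frac{(1-x)\,e^\top\Sigma(\sigma^1)v}{2a(1-a)} .
$$

As $\rho\to0$, we have $e^\top\Sigma(\sigma^1)v\sim x\rho^x$ and $2a\sim(1+x)\rho^x$. The eigenvalue tends to $x(1-x)/(1+x)$, which equals $3-2\sqrt2$ at $x=\sqrt2-1$. Apply Lemma 3. ∎

### Proof of Theorem 3

*Step 1: encoding the field.* Write $X\in(0,\infty)^{2m}$ as $X_j^\pm=r_je^{\pm q_j}$, and let

$$
\mathcal D=\{X:\ q\in\mathcal K,\ r\in[\tfrac12,2]^m\}.
$$

Note that $q$ depends only on $\hat X=X/\mathbf 1^\top X$.

The functions $\ln(\ell^\top\hat X)$, with $\ell$ a positive vector, span a dense subspace of the continuous functions on the compact image of $\mathcal D$ under $X\mapsto\hat X$. Indeed, suppose a signed measure annihilates them. Differentiating at $\ell=\mathbf 1$ shows that it annihilates all nonconstant monomials, and $\ell=2\cdot\mathbf 1$ handles constants. The measure is therefore zero. Choose $\tilde f_j$ in this span with $|\tilde f_j-f_j(q)|\le\eta/3$ on $\mathcal D$.

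Let $G$ be the matrix whose rows are the $2m$ coordinate vectors, the vector $\mathbf 1$, and all vectors $\ell$ just used. Scale $G$ so that its column sums are at most $1/2$. Then

$$
h_j:=q_j+\mu\tilde f_j=\gamma_j^\top\ln(GX),\qquad \mathbf 1^\top\gamma_j=0,\qquad 1\le\|\gamma_j\|_1\le1+O(\mu).
$$

Because $\varepsilon<2$, we have $\varepsilon\|\gamma_j\|_1\le2$ for small $\mu$. Hence $\varepsilon\gamma_j=\pi_j^+-\pi_j^-$ for some probability vectors $\pi_j^\pm$. This is the only use of the assumption $\varepsilon<2$.

*Step 2: the stream.* Let $k$ be large and $\theta=k^{-1/2}$. Constants in $O(\cdot)$ below are independent of $k$, of $\mu\le1$ and of time.

Form groups $I_j^\pm$ and a reference group $I^0$, each with $k$ primitives. There is one ordinary action for each row of $G$, and one spare action. An inactive member of $I_j^\pm$ plays the ordinary actions according to the corresponding column of $G$. It plays the spare action with the remaining probability, which is at least $1/2$. An inactive member of $I^0$ plays only the spare action.

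Divide the period $[0,1)$ into $2mk$ equal slots $(l,j,\pm)$ in lexicographic order. In slot $(l,j,\pm)$, exactly two primitives are active:

* the $l$-th member $\alpha$ of $I_j^\pm$, which plays $\pi_j^\mp$;
* the $l$-th member $\beta$ of $I^0$, which plays $\pi_j^\pm$.

Choose the ordinary entries of $s$ so that $\pm\gamma_j^\top s=\ln(2m\theta)$.

Put $X_j^\pm=w(I_j^\pm)/\theta$ and

$$
\Omega=\{w\in\Delta_n:\ X\in\mathcal D,\ \|w\|_\infty\le4/k\}.
$$

On $\Omega$, the ordinary entries of $\Pi w$ equal $\theta(GX+O(\theta))$, and the spare entry is at least $1/2$. Consequently

$$
\ln(\sigma_\alpha/\sigma_\beta)=\ln(2m\theta)\pm h_j+O(\theta).
$$

Choose the spare entry of $s$ so large that, on $\Omega$, the inactive primitives have total $\sigma$-mass at most $\theta^2/2$. Then mix each column of $\Pi$ with the uniform distribution, so slightly that $\sigma$ changes by at most $\theta^2/2$ in $\ell_1$ on $\Omega$. This is possible because $\Pi w$ is bounded away from zero there. The matrices are now positive.

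Let $\chi_j^\pm(t)$ be the indicator of the slots of type $(j,\pm)$. While $w\in\Omega$,

$$
\dot X_j^\pm=-X_j^\pm+2m\chi_j^\pm e^{\pm h_j}+O(\theta). \tag{S8}
$$

*Step 3: the trajectory.* Start with weights that are equal within each group and give $q=q^0$ and $r=\mathbf 1$. Every weight starts at most $1/k$. Each primitive is active for time at most $1/k$ per period, and otherwise its entry of $\sigma$ is at most $1/k$. While $w\in\Omega$, variation of constants gives

$$
\|w(t)\|_\infty\le\frac2k+\frac{1}{k(1-e^{-1})}<\frac4k .
$$

In the coordinates $(q,r)$, Eq. (S8) reads

$$
\dot q_j=\frac m{r_j}\bigl(\chi_j^+e^{\mu\tilde f_j}-\chi_j^-e^{-\mu\tilde f_j}\bigr)+O(\theta),
$$

$$
\dot r_j=-r_j+m\bigl(\chi_j^+e^{\mu\tilde f_j}+\chi_j^-e^{-\mu\tilde f_j}\bigr)+O(\theta).
$$

The functions $m\chi_j^\pm-\frac12$ have period $1/k$ and mean zero, so they have antiderivatives of size $O(1/k)$. The factors multiplying them have bounded time derivatives by Eq. (S8). Integration by parts gives

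$$
r_j(t)=1+\int_0^te^{-(t-v)}\bigl(\cosh(\mu\tilde f_j)-1\bigr)\,dv+O(\theta)=1+O(\mu^2+\theta).
$$

For small $\mu$ and $\theta$, the solution therefore stays in $\Omega$ as long as $q\in\mathcal K$. The same integration by parts yields

$$
\begin{aligned}
q_j(t)-q_j(t')&=\int_{t'}^t\frac{\sinh(\mu\tilde f_j)}{r_j}+O\bigl(\theta(1+t-t')\bigr)\\
&=\mu\int_{t'}^t\tilde f_j+O\bigl(\mu^3(t-t')\bigr)+O\bigl(\theta(1+t-t')\bigr).
\end{aligned}
$$

Choose $\mu$ so that the first error is at most $\eta\mu(t-t')/3$. Then choose $k$ so that the second is at most $\eta\mu(1+t-t')/3$. Together with $|\tilde f_j-f_j|\le\eta/3$, this proves Eq. (S5). ∎

### Proof of Corollary 1

Apply Theorem 3 with $f(q)=-\sin2\pi q$, $\mathcal K=[0,J+1]$ and $\eta=1/5$. Start at an integer $i\in\{1,\dots,J\}$. On $[i+\frac18,i+\frac38]$ we have $f\le-1/\sqrt2$. An upward crossing of this interval during $[t',t]$ would force

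$$
\tfrac14+\mu(t-t')/\sqrt2\le\tfrac15\bigl(1+\mu(t-t')\bigr),
$$

which is impossible. The symmetric argument applies below $i$, so $|q(t)-i|<3/8$ for all $t$. The weights are bounded away from zero, so $q$ is uniformly continuous in $w$. Hence the $J$ solutions stay separated. ∎
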